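# Holding One Beam for a Whole Control Cycle: Sharp Limits on Resource Blocks and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-time-scale control of a satellite link, the satellite holds its transmit beam for $T$ slots, while the user equipment (UE) adapts in every slot and does the computing for both. We ask how many resource blocks (RBs) this wastes, and how much the UE must tell the satellite.

Consider $N$ transmit antennas and frequency-flat channels that vary arbitrarily in time. If the per-slot power requirements sum to a fraction $U<1$ of the transmit power, then $(N-1)\log_2\frac1{1-U}$ bits per cycle are necessary and sufficient, up to an additive logarithmic term. This is the cost of a single slot that requires $U$. With a codebook of $K\ge\mathrm{poly}(NT)$ beams, the worst-case RB consumption exceeds that of per-slot steering by a factor $\Theta(N\ln(1+T/\min\{\ln K,N\}))$.

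Both results follow from a new correlation inequality: any number of positive semidefinite quadratic forms in a circular Gaussian vector all exceed their thresholds at least as often as they would if independent. Its spherical form is a sharp quantitative version of Ball's complex plank theorem.

## I. Introduction

A low-earth-orbit satellite has little computing power on board. Cao et al. [1] therefore split radio resource management between two time scales. The satellite fixes its transmit beam for a control cycle of $T$ slots. The UE chooses its receive beam and RBs in every slot, predicts the near future, and sends the satellite a reference message once per cycle. The aim is to meet every slot's demand with as few RBs as possible.

Two quantities limit every scheme of this kind, however it is trained. The first is the number of RBs lost because the beam is held. The second is the length of the message, which grows linearly with $T$ in [1]. The difficulty with both is that one beam must avoid the fades of $T$ arbitrarily correlated channels. A union bound over the slots becomes useless once a typical beam suffers even one fade per cycle.

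We overcome this by showing that independent fading is the worst case. The contributions are as follows.

- We prove a sharp correlation inequality for any number of fading events, in spherical and Gaussian forms (Theorem 1).
- We determine the feedback needed to meet all the demands of a cycle, up to an additive logarithmic term (Theorem 2). For frequency-selective channels, the upper bound loses a factor $e$ in power.
- We determine the RB cost of holding the beam up to absolute constants, and find its leading constant for long cycles (Theorem 3). It is logarithmic in $T$, whereas with pure steering vectors it is at least polynomial (Proposition 2).

Section II reviews earlier work and Section III states the problems. Section IV gives the results, Section V compares them with earlier bounds, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

Limited feedback is well understood for one slot. The spherical-cap converse is due to Mukkavilli et al. [2], and the large-array performance of random codebooks was found in [3]. Serving $T$ channels with one beam is mathematically the same as multicasting [4]. There, randomized beams were analyzed by a union bound [5].

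The closest earlier result is Ball's complex plank theorem [6]. For unit vectors $h_n\in\mathbb C^N$ and $u_n\ge0$ with $\sum_nu_n\le1$, it gives a unit vector $w$ with $|h_n^Hw|^2\ge u_n$ for all $n$. It was simplified in [7] and extended to zero sets of polynomials in [8]. These results produce one good beam, whereas codebook design needs the measure of the set of good beams. For two antennas, equal weights and unlimited feedback, our RB problem is a Riesz polarization problem on the 2-sphere, whose asymptotics are known [9].

The Gaussian correlation inequality [10] bounds the probability that a vector lies inside several ellipsoids. It implies the case $T=2$ of Theorem 1(b). That case cannot be iterated, because a union of ellipsoids is not convex. Inequalities for product moments of complex Gaussians appear in [11], [12], but they do not cover threshold events. We know of no earlier version of Theorem 1 for general $T$.

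Our proof borrows two ideas. Polynomials that vanish to high order on a hypersurface have little mass near it, as in the theory of partial Bergman kernels [13], [14]. We also use reduction to the diagonal from commutative algebra [15]. The form of Theorem 1(a) was suggested by Gray's formula for thin tubes around smooth complex hypersurfaces [16].

## III. System Model and Problem Formulation

### A. System Model

The satellite has $N\ge2$ antennas. As in [1], the channel in slot $n\le T$ and RB $m\le M$ is

$$H_{n,m}=\sum_{l=1}^{L}\gamma_l\,e^{j(n\omega_l-m\omega_l')}\,a_{r,l}\,a_{t,l}^H. \tag{1}$$

Here $\omega_l$ and $\omega'_l$ are the normalized Doppler shift and delay, and $a_{r,l},a_{t,l}$ are steering vectors. Transmit power, path loss and noise are absorbed into the gains $\gamma_l$.

With transmit beam $w$ and receive beam $w_r$, an RB carries rate $\ln(1+|w_r^HH_{n,m}w|^2)$. Slot $n$ has demand $D_n>0$. The receive beam ranges over a compact set of unit vectors that includes the steering vectors. The transmit beam ranges over the unit sphere $\mathbb S\subset\mathbb C^N$, with uniform probability measure $\sigma$. In [1] it is restricted to steering vectors, a case treated in Proposition 2.

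The channel is *flat* if $H_{n,m}=H_n$. In that case put $G_n(w)=\max_{w_r}|w_r^HH_nw|^2$, and assume $G_n^*=\max_{w\in\mathbb S}G_n(w)>0$. Freezing a receive beam that attains $G_n^*$ gives a unit vector $h_n$ with

$$G_n(w)\ge G_n^*\,|h_n^Hw|^2, \tag{2}$$

and equality holds if $H_n$ has rank one.

The number of paths is unrestricted. Every sequence $h_1,\dots,h_T$ then arises from a rank-one channel of the form (1). To see this, use one arrival direction, zero delays, $N$ linearly independent transmit steering vectors and the $T$ Doppler shifts $2\pi k/T$, and invert the discrete Fourier transform.

### B. Two-Time-Scale Mechanism

A codebook $\mathcal C\subset\mathbb S$ is fixed in advance. The UE knows the channels and demands of the coming cycle, which idealizes the prediction step of [1]. It sends $\log_2|\mathcal C|$ bits naming one beam, and the satellite holds that beam for the cycle.

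### C. Problem Formulation

First suppose that slot $n$ may use a given set $\mathcal M_n$ of RBs. A satellite steered for that slot alone would need the power fraction

$$u_n=\min\Big\{\|v\|^2:\ \max_{w_r}\sum_{m\in\mathcal M_n}\ln(1+|w_r^HH_{n,m}v|^2)\ge D_n\Big\}.$$

We call $\sum_nu_n$ the *load* of the cycle. A beam is *feasible* if it meets all $T$ demands.

**Optimization 1 (feedback).** Find the least size $K^*(N,T,U)$ of a codebook that contains a feasible beam for every flat cycle of load at most $U$.

Next suppose that the channel is flat and the UE takes as many RBs as it needs from a sufficiently large pool. It uses $r_n(w)=D_n/\ln(1+G_n(w))$ RBs in slot $n$. Per-slot steering would use $r_n^*=D_n/\ln(1+G_n^*)$.

**Optimization 2 (price of holding the beam).** Find

$$\Pi(N,T,K)=\inf_{|\mathcal C|\le K}\ \sup_{\{H_n,D_n\}}\ \min_{w\in\mathcal C}\ \frac{\sum_nr_n(w)}{\sum_nr_n^*},$$

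where $K=\infty$ means $\mathcal C=\mathbb S$.

All implied constants below are absolute.

## IV. Limits of Two-Time-Scale Beam Control

### A. A Correlation Inequality for Fading Events

We begin with an algebraic statement. Let $R=\mathbb C[z_1,\dots,z_N]$ and $0<q<1$. For a homogeneous ideal $I$ with degree-$k$ part $I_k$, define

$$\delta(I)=(1-q)^N\sum_{k\ge0}q^k\dim I_k,$$

so that $\delta(R)=1$.

**Lemma 1.** *For homogeneous ideals $I$ and $J$, $\delta(I\cap J)\ge\delta(I)\delta(J)$.*

*Proof.* See Appendix A. ∎

For monomial ideals, this is Harris's inequality [17] for independent geometric variables. The lemma does not refer to coordinates, so each fading event can be described in its own basis.

**Theorem 1.** *Let $u_1,\dots,u_T\ge0$.*

*(a) If $h_1,\dots,h_T\in\mathbb S$ and $U=\sum_nu_n<1$, then*

$$\sigma\{w:\ |h_n^Hw|^2\ge u_n\text{ for all }n\}\ \ge\ (1-U)^{N-1}. \tag{3}$$

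*Equality holds if the $h_n$ are orthonormal.*

*(b) If $g\sim\mathcal{CN}(0,I_N)$ and $Q_1,\dots,Q_T$ are positive semidefinite, then*

$$\Pr\{g^HQ_ng\ge u_n\text{ for all }n\}\ \ge\ \prod_{n=1}^T\Pr\{g^HQ_ng\ge u_n\}. \tag{4}$$

*Proof.* See Appendix B. ∎

Letting $U\uparrow1$ in (3) recovers Ball's theorem by compactness. Integrating (4) over the thresholds recovers the moment inequality $\mathbb E\prod_n|h_n^Hg|^{p_n}\ge\prod_n\mathbb E|h_n^Hg|^{p_n}$ of [11], [12].

The real analogue of (4) is false. For three unit vectors at $60^\circ$ in $\mathbb R^2$, having all three squared projections at least $u$ forces $\|g\|^2\ge4u$. This has probability $e^{-2u}$, while the product of the three probabilities is $e^{-(3/2+o(1))u}$.

**Corollary 1.** *Let the channel (1) be flat, with zero-mean, jointly circular Gaussian path gains. Fix the transmit beam, demands and RB sets, and let the UE use maximum-ratio combining. For all angles and Doppler shifts, the probability of a cycle without outage is at least the product of the single-slot success probabilities.*

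*Proof.* Each $\|H_nw\|^2$ is a positive semidefinite form in one standard Gaussian vector, so (4) applies. ∎

The method also covers frequency-selective channels.

**Proposition 1.** *In a flat cycle of load $U<1$, the feasible beams have measure at least $(1-U)^{N-1}$. In an arbitrary cycle of load $U<1/e$, they have measure at least $(1-eU)^{N-1}$. Both bounds hold with each receive beam frozen at one that attains $u_n$.*

*Proof.* See Appendix C. ∎

### B. Feedback per Control Cycle

A standard tool turns such measure bounds into one codebook that works for every cycle.

**Lemma 2.** *Let sets $E_\xi\subset\mathbb S$, $\xi\in\mathbb R^k$, be defined by a Boolean combination of $s$ polynomial inequalities of degree at most $d$ in $\xi$ and the real coordinates of $w$. For $0<p\le1$, some codebook of $O(k\ln(2ds)\,p^{-1}\ln(2/p))$ beams meets every $E_\xi$ with $\sigma(E_\xi)\ge p$.*

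*Proof.* The family has VC dimension at most $2k\log_2(8eds)$ [18, Thm. 2.2]. For a family of VC dimension $D$, some $O(Dp^{-1}\ln(2/p))$ points meet all members of measure at least $p$ [19, Thm. 10.2.4]. ∎

**Theorem 2.** *Let $0<U<1$ and $B(U)=(N-1)\log_2\frac1{1-U}$. Then*

$$\max\{B(U),\ \log_2((N-1)T)\}\ \le\ \log_2K^*\ \le\ B(U)+\log_2\big[NT\ln(2T)(1+B(U))\big]+O(1).$$

*For frequency-selective cycles of load at most $U<1/e$, it suffices to send $B(eU)+O(\log[NMT(1+B(eU))])$ bits.*

*Proof.* See Appendix D. ∎

Thus a whole cycle needs essentially the same feedback as one slot carrying the summed load.

### C. Resource Block Consumption

For positive weights $\lambda_n$ summing to one and vectors $h_n\in\mathbb S$, put

$$\Psi(w)=\sum_{n=1}^T\frac{\lambda_n}{|h_n^Hw|^2}.$$

**Lemma 3.** $\Pi(N,T,K)=\inf_{|\mathcal C|\le K}\sup_{\lambda,h}\min_{w\in\mathcal C}\Psi(w)$.

*Proof.* Concavity gives $\ln(1+G^*x)\ge x\ln(1+G^*)$ for $x\in[0,1]$. By (2), $r_n(w)\le r_n^*/|h_n^Hw|^2$. Taking $\lambda_n\propto r_n^*$ proves "$\le$".

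Conversely, take rank-one channels with $G_n^*=\eta$ and $D_n=\lambda_n\ln(1+\eta)$. The ratio in Optimization 2 is at least $\Psi(w)\ln(1+\eta)/\eta$. Let $\eta\to0$. ∎

**Theorem 3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $C_0(NT)^4\le K\le\infty$, $b=\min\{\ln K,N\}$ and $\tau=T/b$. Then*

$$\Pi(N,T,K)=\Theta\big(N\ln(1+\tau)\big), \tag{5}$$

*and for $\tau\ge3$,*

$$\Pi(N,T,K)=(N-1)\big[\ln\tau+O(\sqrt{\ln\tau})\big]. \tag{6}$$

*If instead $K\le(N-1)T$, then $\Pi=\infty$.*

*Proof.* See Appendix E. ∎

Hence $\Theta(\log NT)$ bits per cycle are necessary and sufficient for a finite price. For $T=1$, (5) gives the order $N/b$ of the classical limited-feedback loss. For $K=\infty$ and $T\le N$, it gives the order $T$ that follows from Ball's theorem.

The logarithmic growth depends on allowing general transmit weights.

**Proposition 2.** *Suppose both the held beam and the per-slot benchmark must be steering vectors of a half-wavelength planar array with $N_x\ge2$ antennas per row. Then the price is at least $T^{-1}(2T/\pi)^{2N_x-2}$, even with unlimited feedback.*

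*Proof.* Let $\psi\in[-\pi,\pi]$ be the beam's phase increment along a row, and put $\psi_n=2\pi n/T$. Choose rank-one channels supported on one row, with responses proportional to $(1-e^{j(\psi-\psi_n)})^{N_x-1}$. The gain in slot $n$, relative to its maximum, is $\sin^{2N_x-2}((\psi-\psi_n)/2)$. For every $\psi$, this is at most $(\pi/2T)^{2N_x-2}$ in some slot. Take equal demands and let the peak SNR tend to zero, as in Lemma 3. ∎

## V. Performance Comparison

The table compares our results for flat channels with what the union bound and Ball's theorem give.

| Quantity | Earlier tools | This paper |
|---|---|---|
| Measure of feasible beams | at least $1-(N-1)U$; nonempty if $U\le1$ | at least $(1-U)^{N-1}$, sharp |
| Bits per cycle, $U$ fixed | $O(N\log 2T)$, by quantizing Ball's beam | $B(U)+O(\log NT)$ |
| Price with $K=\infty$ | at most $\min\{T,O(N\ln 2T)\}$ | $\Theta(N\ln(1+T/N))$ |

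As an example, take the 256-element array used in [1], with $T=100$ and $u_n=0.001$. The union bound is vacuous. Ball's theorem guarantees amplitude $0.1$ in every slot, where $0.032$ is needed. A quantizer whose error always stays within this margin needs more than 1,900 bits. Theorem 2 places the true requirement between 38.7 bits and about 61 bits plus an absolute constant. These figures come from the formulas, not from simulation.

## VI. Conclusion

For flat channels, the worst-case RB cost of holding a beam grows only logarithmically with the length of the cycle. At a fixed load, so does the message that the UE must send. Both facts follow from the correlation inequality of Theorem 1.

Our results assume exact prediction over one cycle, the lower bounds allow rich scattering, and the codebooks are not explicit. For frequency-selective channels, we have not determined the RB price, nor whether the factor $e$ in Proposition 1 can be removed.

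## Appendix A: Proof of Lemma 1

For a graded quotient $A$ of a polynomial ring, write $\mathcal H(A)=\sum_kq^k\dim A_k$. If $\ell$ is a linear form, then $\dim(A/\ell A)_k\ge\dim A_k-\dim A_{k-1}$. Hence

$$\mathcal H(A/\ell A)\ge(1-q)\mathcal H(A).$$

Start from $A=(R/I)\otimes_{\mathbb C}(R/J)$ in variables $z,z'$, for which $\mathcal H(A)=\mathcal H(R/I)\mathcal H(R/J)$. Dividing successively by the $N$ forms $z_i-z_i'$ gives $R/(I+J)$. Therefore

$$\mathcal H(R/(I+J))\ge(1-q)^N\,\mathcal H(R/I)\,\mathcal H(R/J).$$

After multiplication by $(1-q)^N$, this reads $1-\delta(I+J)\ge(1-\delta(I))(1-\delta(J))$. Counting dimensions in each degree gives $\delta(I+J)=\delta(I)+\delta(J)-\delta(I\cap J)$. Substituting proves the lemma. ∎

## Appendix B: Proof of Theorem 1

Give $R$ the norm $\|f\|^2=\mathbb E|f(g)|^2$. In any orthonormal coordinates on $\mathbb C^N$, the monomials $z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis. For a subspace $V\subset R_k$ with orthonormal basis $\{f_i\}$, put

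$$\kappa_V(z)=\sum_i|f_i(z)|^2=\max\{|f(z)|^2:\ f\in V,\ \|f\|\le1\}.$$

The second expression shows that $\kappa_V$ is independent of the basis and increases with $V$. Also $\mathbb E\kappa_V(g)=\dim V$ and $\kappa_{R_k}(z)=\|z\|^{2k}/k!$.

*Part (a).* On $\mathbb S$, let $\rho_V=k!\,\kappa_V$. Since $\|g\|$ and $g/\|g\|$ are independent,

$$0\le\rho_V\le1,\qquad\int\rho_V\,d\sigma=\frac{\dim V}{\dim R_k}. \tag{7}$$

For a nonzero form $P$, write $\rho_{P,k}$ for $\rho_V$ when $V$ consists of the degree-$k$ multiples of $P$.

**Counting principle.** *Let $E\subset\mathbb S$ be measurable. For each $k$, let $P_1,\dots,P_T$ be nonzero forms, depending on $k$, whose degrees sum to $ck+O(1)$, where $c<1$. Suppose that for each $w\notin E$ there is an $n$ with $\rho_{P_n,k}(w)\to0$ as $k\to\infty$. Then $\sigma(E)\ge(1-c)^{N-1}$.*

To prove this, let $P=\prod_nP_n$. By (7),

$$\int\rho_{P,k}\,d\sigma=\binom{k-\deg P+N-1}{N-1}\Big/\binom{k+N-1}{N-1}\ \longrightarrow\ (1-c)^{N-1}.$$

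The integral over $E$ is at most $\sigma(E)$. Since $\rho_{P,k}\le\min_n\rho_{P_n,k}$, the integral over the complement tends to zero by dominated convergence. This proves the principle.

Now take $P_n=(h_n^Hz)^{\lceil ku_n\rceil}$. In orthonormal coordinates with $z_1=h_n^Hz$, its multiples are spanned by the monomials with $\alpha_1\ge ku_n$. The multinomial theorem gives

$$\rho_{P_n,k}(w)=\Pr\{\mathrm{Bin}(k,|h_n^Hw|^2)\ge ku_n\}.$$

This tends to zero when $|h_n^Hw|^2<u_n$, so the counting principle gives (3).

The squared moduli of the coordinates of a uniform $w$ are uniform on the simplex. For orthonormal $h_n$, the constraints cut out a copy of that simplex scaled by $1-U$. This gives equality.

*Part (b).* We may assume that $u_n>0$ and $Q_n\ne0$ for all $n$. Fix $s>0$ and let $q=s/(1+s)$. For a homogeneous ideal $I$, put

$$\varphi_I(z)=e^{-s\|z\|^2}\sum_ks^k\kappa_{I_k}(z)\in[0,1].$$

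This function increases with $I$. Rescaling the Gaussian integral gives $\mathbb E[e^{-s\|g\|^2}\kappa_{I_k}(g)]=(1+s)^{-k-N}\dim I_k$. Hence $\mathbb E\varphi_I(g)=\delta(I)$.

For each $n$, diagonalize $Q_n=\sum_i\mu_ie_ie_i^H$ in an orthonormal basis. Let $I^{(n)}$ be spanned by the monomials $\prod_i(e_i^Hz)^{\alpha_i}$ with $\sum_i\mu_i\alpha_i\ge su_n$. It is a homogeneous ideal because $\mu_i\ge0$. Moreover,

$$\varphi_{I^{(n)}}(z)=\Pr\Big\{\sum_i\mu_iY_i\ge su_n\Big\},$$

where the $Y_i$ are independent Poisson variables with means $s|e_i^Hz|^2$. As $s\to\infty$, this tends to $\mathbf 1\{z^HQ_nz\ge u_n\}$ whenever $z^HQ_nz\ne u_n$, hence almost everywhere.

By monotonicity and repeated use of Lemma 1,

$$\mathbb E\min_n\varphi_{I^{(n)}}(g)\ \ge\ \delta\Big(\bigcap_nI^{(n)}\Big)\ \ge\ \prod_n\mathbb E\varphi_{I^{(n)}}(g).$$

Letting $s\to\infty$ gives (4) by dominated convergence. ∎

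## Appendix C: Proof of Proposition 1

In the flat case, (2) shows that $|h_n^Hw|^2\ge u_n$ suffices for slot $n$. The claim is then (3).

In the general case, fix $n$. Let $v$ and $w_r$ attain $u_n$, and put $\ell_m(z)=w_r^HH_{n,m}z$ for $m\in\mathcal M_n$. Discard those $m$ with $\ell_m(v)=0$.

The function $t\mapsto\ln(1+e^t)$ is increasing and convex. Its tangents at the points $t=\ln|\ell_m(v)|^2$ give

$$\sum_m\ln(1+|\ell_m(w)|^2)\ge D_n+c'\chi(w),\qquad\chi(w)=\sum_mp_m\ln\Big|\frac{\ell_m(w)}{\ell_m(v)}\Big|^2,$$

for some $c'>0$ and some $p_m>0$ summing to one. So the demand can fail only where $\chi(w)<0$.

Take $P_n=\prod_m\ell_m^{\lceil keu_np_m\rceil}$. Its degree $J$ satisfies $keu_n\le J\le keu_n+M$. Let $f=P_nf_0\in R_k$ with $0<\|f\|\le1$. Write $\langle\cdot\rangle$ for the average over the circle $z=w+\sqrt e\,\zeta v$, $|\zeta|=1$. We have three bounds:

- By subharmonicity, $\langle\ln|f_0|^2\rangle\ge\ln|f_0(w)|^2$.
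- By Jensen's formula for each linear factor, $\langle\ln|P_n|^2\rangle\ge J+\ln|P_n(v)|^2$.
- Since $k!|f(z)|^2\le\|z\|^{2k}$, concavity gives $\langle\ln(k!|f|^2)\rangle\le k\ln(1+eu_n)\le J$.

Together they give $k!|f_0(w)|^2\le|P_n(v)|^{-2}$. Thus

$$\rho_{P_n,k}(w)\le|P_n(w)/P_n(v)|^2.$$

The right side is either zero or $\exp(keu_n\chi(w)+o(k))$. It therefore tends to zero wherever the demand of slot $n$ fails. The counting principle with $c=eU$ finishes the proof. ∎

## Appendix D: Proof of Theorem 2

*Lower bounds.* Following [2], let all slots have the same rank-one channel with direction $h$. Give the first slot a requirement $u<U$, and let the others share the remaining load. For uniformly random $h$, a given beam serves the first slot with probability $(1-u)^{N-1}$. Hence $K^*(1-u)^{N-1}\ge1$. Let $u\uparrow U$.

Next, a codebook of at most $(N-1)T$ beams splits into $T$ groups of at most $N-1$ beams. Choose rank-one channels with $h_n$ orthogonal to group $n$. Then every beam has zero gain in some slot.

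*Upper bounds.* Apply Lemma 2 to the sets in (3). Here $k=(2N+1)T$, $s=T$, $d=4$ and $p=2^{-B(U)}$.

For selective channels, use the sets

$$\Big\{w:\ \prod_m(1+|\ell_{n,m}(w)|^2)\ge e^{D_n}\text{ for all }n\Big\}.$$

Their parameters are the linear forms $\ell_{n,m}$ and the numbers $e^{D_n}$. Now $k=(2NM+1)T$, $s=T$ and $d=4M$, and Proposition 1 allows $p=2^{-B(eU)}$. ∎

## Appendix E: Proof of Theorem 3

The grouping argument of Appendix D shows that $\Pi=\infty$ for $K\le(N-1)T$. For the rest, put $\nu=N-1$ and note that $2\le b\le2\nu$.

For $X\sim\mathrm{Exp}(1)$ and $a>0$,

$$\ln(1+1/a)-1\ \le\ \mathbb E\frac1{a+X}\ \le\ \ln(1+1/a). \tag{8}$$

The lower bound uses $e^{-x}\ge1-x$ on $[0,1]$. For the upper bound, integration by parts turns the mean into $\mathbb E\ln(1+X/a)$, and Jensen's inequality applies.

*Step 1: a lower bound on a Laplace transform.* Let $\theta>0$. The function $x\mapsto e^{-\theta\lambda_n/x}$ is the distribution function of a positive random threshold. Apply (4) to $Q_n=h_nh_n^H$ with independent thresholds of these laws. This gives

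$$\mathbb Ee^{-\theta\Psi(g)}\ge\prod_n\mathbb Ee^{-\theta\lambda_n/X}.$$

Restrict each factor to $X\ge a$. Memorylessness, Jensen's inequality and (8) then yield

$$\mathbb Ee^{-\theta\Psi(g)}\ge\exp\big(-aT-\theta\ln(1+1/a)\big). \tag{9}$$

*Step 2: the radial part.* The variable $\Gamma=\|g\|^2$ is $\mathrm{Gamma}(N)$. We claim that, for $y>0$,

$$\mathbb Ee^{-y/\Gamma}\le\exp\Big(-\frac y{\nu+\sqrt y}\Big). \tag{10}$$

Define

$$Z_i(y)=\int_0^\infty x^{i-1}e^{-x-y/x}\,dx=y^{i/2}\int_{-\infty}^\infty\cosh(it)\,e^{-2\sqrt y\cosh t}\,dt$$

for integers $i\ge0$. The second form shows that $\sqrt y\,Z_{\nu-1}\le Z_\nu$. Integration by parts in the first gives

$$Z_{\nu+1}=\nu Z_\nu+yZ_{\nu-1}\le(\nu+\sqrt y)Z_\nu.$$

Since $Z_{\nu+1}'=-Z_\nu$, we get $(\ln Z_{\nu+1})'\le-1/(\nu+\sqrt y)$. Integrating from $0$ to $y$ proves (10).

*Step 3: achievability.* Choose

$$\varepsilon=\frac1{2+\ln(1+\tau)},\qquad y=\frac{\varepsilon^2\nu b}2,\qquad s=\frac{\varepsilon^2b}{2(1+\varepsilon)},$$

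$$\beta=\frac{\varepsilon s}2,\qquad a=\frac\beta T,\qquad\theta=\frac{(1-\varepsilon)s}{\ln(1+1/a)}.$$

The right side of (9) equals $e^{\beta-s}$. Since $\sqrt y\le\varepsilon\nu$, the right side of (10) is at most $e^{-s}$.

Now $\Psi(g)=\Psi(w)/\Gamma$, where $w=g/\|g\|$ is uniform and independent of $\Gamma$. Splitting according to whether $\Psi(w)\le y/\theta$ gives

$$e^{\beta-s}\le\sigma\{\Psi\le y/\theta\}+e^{-s}.$$

We have $\beta\ge\varepsilon^3b/6$ and $s\le b/8$. Therefore

$$\sigma\{\Psi\le y/\theta\}\ \ge\ \beta e^{-s}\ \ge\ p:=\tfrac13\varepsilon^3e^{-b/8},$$

where

$$\frac y\theta\le\frac{1+\varepsilon}{1-\varepsilon}\,\nu\ln\Big(1+\frac{6\tau}{\varepsilon^3}\Big). \tag{11}$$

After denominators are cleared, the sets $\{\Psi\le y/\theta\}$ are described by $T+1$ inequalities of degree $O(T)$ with $(2N+1)T$ parameters. For finite $K$, Lemma 2 gives a codebook that meets them all. Since $\varepsilon^{-6}=O(T)$ and $e^b\le K$, its size is

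$$O((NT)^2p^{-2})=O((NT)^3K^{1/4}).$$

This is at most $K$ if $C_0$ is large. For $K=\infty$, it suffices that the sets are nonempty.

By Lemma 3, $\Pi$ is at most the right side of (11). That quantity is always $O(N\ln(1+\tau))$, and it equals $\nu[\ln\tau+O(\ln\ln\tau)]$ for large $\tau$.

*Step 4: converse for large $\tau$.* Fix $\mathcal C$ and draw independent $\xi_n\sim\mathcal{CN}(0,I_N)$. Put

$$h_n=\frac{\xi_n}{\|\xi_n\|},\qquad\Lambda=\sum_n\|\xi_n\|^{-2},\qquad\lambda_n=\frac{\|\xi_n\|^{-2}}\Lambda.$$

Then $\mathbb E\Lambda=T/\nu$ and $\Psi(w)=\Lambda^{-1}\sum_n1/X_n(w)$, where $X_n(w)=|\xi_n^Hw|^2$. For fixed $w$, the $X_n(w)$ are independent $\mathrm{Exp}(1)$ variables.

Let $\tau\ge3$, and now set

$$a=1/\tau,\qquad F(w)=\frac1T\sum_n\frac1{a+X_n(w)}.$$

Each summand is nonnegative, has mean at least $\ln\tau-1$ by (8), and has second moment at most $1/a$. The Chernoff bound with $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives

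$$\Pr\{F(w)\le\ln\tau-1-t\}\le e^{-bt^2/2}.$$

If $\ln K\le N$, let $\mathcal C'=\mathcal C$. Otherwise $b=N$, and we let $\mathcal C'$ be an $a^2$-net of $\mathbb S$ with at most $(3\tau^2)^{2N}$ points. In both cases $\ln|\mathcal C'|\le2b\ln(3\tau^2)$. Take $t^2=4\ln(3\tau^2)+2\ln(8\tau)$. Then $F>\ln\tau-1-t$ on all of $\mathcal C'$, except with probability at most $a/8$.

In the net case $T\ge N$, so the matrix $\Xi$ with rows $\xi_n^H$ satisfies $\mathbb E\|\Xi\|^2\le C_1T$ for an absolute constant $C_1$ [20, Thm. 4.4.5]. Thus $\|\Xi\|^2\le8C_1T/a$, except with probability at most $a/8$. The function $r\mapsto1/(a+r^2)$ is $a^{-3/2}$-Lipschitz. Hence $\|w-w'\|\le a^2$ implies

$$|F(w)-F(w')|\le a^{-3/2}\,\|\Xi\|\,a^2/\sqrt T\le\sqrt{8C_1}.$$

Finally, Markov's inequality gives $\Lambda\le(1+a)T/\nu$ with probability at least $a/2$. All these events therefore hold together for some outcome. For that outcome, every $w\in\mathcal C$ has

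$$\Psi(w)\ge\frac{\nu F(w)}{1+a}\ge\nu\big[\ln\tau-O(\sqrt{\ln\tau})\big].$$

With Step 3, this proves (6). It also proves (5) for $\tau\ge\tau_0$, where $\tau_0\ge3$ is an absolute constant.

*Step 5: converse for $\tau<\tau_0$.* It remains to show that $\Pi=\Omega(N\tau)$.

If $b=N$, use $\min\{N,T\}$ orthonormal directions, repeated if necessary, with equal total weights. By Cauchy–Schwarz, $\Psi\ge\min\{N,T\}\ge N\tau/\tau_0$ on all of $\mathbb S$.

If $b=\ln K$, use the random channels of Step 4. We have $\mathbb E\exp(\frac12\sum_nX_n(w))=2^T$. So with probability at least $1-e^{-2}$, every $w\in\mathcal C$ has $\sum_nX_n(w)\le2(T+b+2)$. Also $\Lambda\le2T/\nu$ with probability at least $1/2$. When both events hold, Cauchy–Schwarz gives

$$\Psi(w)\ge\frac{\nu T}{4(T+b+2)}\ge\frac{\nu\tau}{4(\tau_0+2)}\qquad\text{for all }w\in\mathcal C.$$

This completes the proof. ∎

## References

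[1] Y. Cao, S.-Y. Lien, Y.-C. Liang, D. Niyato, and X. Shen, "Collaborative computing in non-terrestrial networks: A multi-time-scale deep reinforcement learning approach," *IEEE Trans. Wireless Commun.*, arXiv:2402.04865.

[2] K. K. Mukkavilli, A. Sabharwal, E. Erkip, and B. Aazhang, "On beamforming with finite rate feedback in multiple-antenna systems," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[3] W. Santipach and M. L. Honig, "Capacity of a multiple-antenna fading channel with a quantized precoding matrix," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] N. D. Sidiropoulos, T. N. Davidson, and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[5] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM J. Optim.*, vol. 18, 2007.

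[6] K. Ball, "The complex plank problem," *Bull. London Math. Soc.*, vol. 33, 2001.

[7] O. Ortega-Moreno, "The complex plank problem, revisited," arXiv:2111.03961.

[8] A. Glazyrin, R. Karasev, and A. Polyanskii, "Extensions of polynomial plank covering theorems," arXiv:2211.10886.

[9] S. V. Borodachov and N. Bosuwan, "Asymptotics of discrete Riesz $d$-polarization on subsets of $d$-dimensional manifolds," *Potential Anal.*, vol. 41, 2014.

[10] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

[11] J. Arias-de-Reyna, "Gaussian variables, polynomials and permanents," *Linear Algebra Appl.*, vol. 285, 1998.

[12] F. Barthe and D. Cordero-Erausquin, "A Gaussian correlation inequality for plurisubharmonic functions," arXiv:2207.03847.

[13] R. J. Berman, "Bergman kernels and equilibrium measures for line bundles over projective manifolds," *Amer. J. Math.*, vol. 131, 2009.

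[14] J. Ross and M. Singer, "Asymptotics of partial density functions for divisors," *J. Geom. Anal.*, vol. 27, 2017.

[15] J.-P. Serre, *Local Algebra*. Springer, 2000.

[16] A. Gray, *Tubes*, 2nd ed. Birkhäuser, 2004.

[17] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[18] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

[19] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
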